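# Controlled Ascent in Pareto Optimization: A Correction and a Short Proof for EPO Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Pareto Optimal (EPO) Search (Mahapatra & Rajan, 2020) seeks a Pareto optimal solution whose losses are in prescribed proportions. Its main theorem asserts that, for differentiable losses, a small enough step does not increase the largest weighted loss. We show that the theorem is false as printed: for three strongly convex quadratic losses, it fails on an open set of points. We give an exact condition for the values and gradients at a point to guarantee its conclusion, with a proof of a few lines. The conclusion is restored, with no extra assumption on the losses, by an arbitrarily small change of direction at non-stationary points and a halt at stationary ones. With a further safeguard and a line search, every cluster point is an EPO solution, provided that one exists and that the losses are continuously differentiable and pseudoconvex.

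## 1. Introduction

In Multi-Task Learning (MTL), a designer often wants a particular trade-off among conflicting losses $l_1,\dots,l_m$. Given preferences $r_j>0$, EPO Search looks for a Pareto optimal point at which all the $r_jl_j$ are equal. At each iteration a linear program (LP) selects a direction, along which the smaller weighted losses may rise.

Mahapatra & Rajan (2020), henceforth MR, prove two theorems about this method. Their Theorem 1 says that a balancing direction reduces a measure of non-uniformity. Their Theorem 2, the main result, says that the ascent is controlled: $\max_j r_jl_j$ does not increase under small steps. Their convergence argument rests on it.

**MR's Theorem 2 is false as stated, so we do not prove it at full strength for the unmodified algorithm.** The LP permits a direction orthogonal to the gradient of the largest weighted loss, and curvature can then increase that loss for every step size. Our contributions are as follows.

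- We give counterexamples in both modes of the algorithm, with strongly convex quadratic losses that have an EPO solution (Section 5).
- For differentiable losses that are positive at the current point, we prove:
  - MR's Theorem 1 in full, from a single derivative (Theorem 1);
  - a sharp form of MR's Theorem 2, which includes their statement for two tasks away from the preference ray (Theorem 2);
  - the full conclusion of MR's Theorem 2, for any number of tasks, for a corrected direction (Corollary 1).
- For a safeguarded algorithm and $C^1$ losses, we prove that cluster points are stationary for $\max_j r_jl_j$. They are EPO solutions if the losses are also pseudoconvex and an EPO solution exists (Theorem 3).

MR derive their Theorem 2 from three lemmas, which distinguish the two modes of the LP and the sign of its optimal value. Our argument for admissibility uses one constraint of the LP and the definition of the derivative. It uses none of those lemmas, nor Theorem 1.

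## 2. Related Work

Common descent directions and their minimum-norm construction are due to Fliege & Svaiter (2000) and Désidéri (2012), among others. Hu et al. (2026) show that, for smooth losses, convex combinations of gradients that conflict with no gradient lead to Pareto stationarity. Their potential is the sum of the losses rather than the maximum.

The observation closest to our counterexamples is Proposition 1 of Gwardys et al. (2026). It shows that the UPGrad direction can have non-negative inner product with every gradient and still increase two losses for every step size. They note that strictly positive inner products suffice for descent, and that their example needs a degenerate configuration. For EPO Search the failure occupies an open set, because the LP drives its solution to the boundary of the constraint. We know of no earlier correction of MR's theorem.

Other methods for reaching a preference ray include those of Chen et al. (2024) and Park et al. (2025). The latter authors show that globally Pareto optimal points on the ray minimize $\max_j r_jl_j$, a connection that we use. Mahapatra & Rajan (2021) give a later version of EPO Search based on a quadratic program, about which we make no claim. Our comparisons are with the main text of MR; we did not have access to its appendix.

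Our tools are classical. The expansion of a maximum is the finite case of Danskin (1966). The safeguard in Section 4.3 adapts the linearization of all constraints, active or not, from Topkis & Veinott (1967) and Pshenichnyi (1970). The line search is that of Armijo (1966), and pseudoconvexity is from Mangasarian (1965).

## 3. Preliminaries

Let $l_j:\mathbb R^n\to\mathbb R_+$, $j\in[m]$, be differentiable. At the current point $\theta$, write $g_j=\nabla l_j(\theta)$ and $\mathcal{CH}=\operatorname{conv}\{g_1,\dots,g_m\}$. The set $\mathcal P_r$ of **EPO solutions** consists of the locally Pareto optimal points with $r_1l_1=\dots=r_ml_m$. Define

$$\lambda(\theta)=\max_j r_jl_j(\theta),\qquad J^*=\{j\mid r_jl_j(\theta)=\lambda(\theta)\}.$$

We call $\theta$ **stationary** if $0\in\operatorname{conv}\{g_j\mid j\in J^*\}$.

### 3.1. The EPO Search Direction

Suppose that all losses are positive at $\theta$, as the logarithms below require. Set

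$$S=\sum_j r_jl_j,\qquad \hat l_j=\frac{r_jl_j}{S},\qquad \mu_r=\sum_j\hat l_j\log(m\hat l_j),$$

$$a_j=r_j\big(\log(m\hat l_j)-\mu_r\big),\qquad d_{bal}=\sum_j a_jg_j,\qquad J=\{j\mid g_j^Td_{bal}>0\}.$$

The non-uniformity $\mu_r$ vanishes exactly when all the $r_jl_j$ are equal. Let $b=d_{bal}$ if $\mu_r>0$ (balance mode), and $b=\sum_jg_j$ otherwise (descent mode). Written in terms of the direction, MR's LP (24) is

$$d_{nd}\in\arg\max_{d\in\mathcal{CH}}\ b^Td\tag{1a}$$

$$\text{s.t.}\quad g_j^Td\ge \mathbb 1_J\,g_j^Td_{bal}\quad\forall j\notin J\cup J^*,\tag{1b}$$

$$g_j^Td\ge0\quad\forall j\in J^*,\tag{1c}$$

where $\mathbb 1_J$ is $1$ if $J\neq\emptyset$ and $0$ otherwise. The right side of (1b) is never positive.

### 3.2. Problem Statement

MR's admissible set at $\theta$ consists of the attainable loss vectors $l$ with $r_jl_j\le\lambda(\theta)$ for all $j$. Accordingly, we call a direction $d$ **admissible** if there is an $\eta_0>0$ such that

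$$\lambda(\theta-\eta d)\le\lambda(\theta)\qquad\forall\eta\in[0,\eta_0].\tag{2}$$

MR's Theorem 2 states that $d_{nd}$ is always admissible.

**Limitation of the printed statement.** MR's Section 3.1 treats $g_j^Td=0$ as leaving $l_j$ unchanged. This is true only to first order, and (1c) allows equality. We ask when (2) does hold, and how to enforce it otherwise.

## 4. Exact Pareto Optimal Search

Complete proofs of the results in this section are in Appendix A.

### 4.1. Achieving Uniformity

The balancing direction is a positive multiple of the gradient of the non-uniformity.

**Theorem 1.** *If the losses are differentiable and positive at $\theta$, then $\nabla_\theta\,\mu_r=d_{bal}/S$. Hence, if $d^Td_{bal}>0$, then $\mu_r(l(\theta-\eta d))<\mu_r(l(\theta))$ for all sufficiently small $\eta>0$.*

### 4.2. Achieving Admissibility

We need the standard property of minimum-norm points.

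**Lemma 1.** *If $q$ is the point of least norm in the convex hull of a finite set $V\subset\mathbb R^n$, then $v^Tq\ge\|q\|^2$ for every $v\in V$.*

In particular, the point of least norm in $\mathcal{CH}$ satisfies (1b) and (1c), so the LP has a solution. Admissibility is governed by the following strict form of (1c):

$$d=0,\quad\text{or}\quad g_j^Td>0\ \text{ for all } j\in J^*.\tag{3}$$

**Theorem 2.** *Let the losses be differentiable and positive at $\theta$.*

1. *Every direction satisfying (3) is admissible.*
2. *Every feasible $d$ in (1) satisfies $\lambda(\theta-\eta d)\le\lambda(\theta)+o(\eta)$ as $\eta\downarrow0$.*
3. *Suppose that a feasible $d$ violates (3). Then there are non-negative, strongly convex quadratic losses with the same values and gradients at $\theta$, and so the same LP, for which $\lambda(\theta-\eta d)>\lambda(\theta)$ for every $\eta>0$.*
4. *If $m=2$ and $\mu_r>0$, every solution of (1) satisfies (3), and is therefore admissible.*

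*Proof Sketch.* Continuity handles the losses outside $J^*$, and the sign of the derivative handles those in $J^*$. When that derivative is zero, a quadratic term decides the outcome. For two tasks in balance mode, a nonzero solution with zero derivative could be improved.

By parts 1 and 3, condition (3) is exactly what the values and gradients at $\theta$ must satisfy to guarantee admissibility of $d_{nd}$. It is easy to enforce.

**Corollary 1.** *Let the losses be differentiable and positive at $\theta$, and fix any $s\in(0,1]$. Let $q$ be the point of least norm in $\operatorname{conv}\{g_j\mid j\in J^*\}$, and put*

$$d_s=\begin{cases}(1-s)\,d_{nd}+s\,q,& q\ne0,\\ 0,& q=0.\end{cases}$$

*Then $d_s$ lies in $\mathcal{CH}$ and is admissible.*

Along iterates that use $d_s$ with steps as in (2), $\lambda$ is non-increasing and the admissible sets are nested. This recovers MR's Corollary 1 for the corrected direction.

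### 4.3. Convergence

Nested admissible sets need not shrink to an EPO solution, and differentiability alone cannot guarantee convergence to one from every start. Take $r=(1,1)$, $u(\theta)=(\theta^2-1)^2$ and $l=(1+u,\,1+2u)$. The points $\pm1$ are EPO solutions. At $\theta=0$ the losses are $(2,3)$ and both gradients vanish, so no method that steps along combinations of gradients ever leaves this point.

To obtain convergence, we make (3) quantitative. Define

$$h(d)=\min_{j\in[m]}\big(\lambda(\theta)-r_jl_j(\theta)+r_jg_j^Td\big),\qquad \delta(\theta)=\max_{d\in\mathcal D}h(d),\tag{4}$$

where $\mathcal D=\operatorname{conv}\{0,g_1,\dots,g_m\}$. A direction with $h(d)>0$ may still raise a loss, but to first order only by less than its gap to the maximum.

**Lemma 2.** *We have $\delta(\theta)\ge0$, with equality if and only if $\theta$ is stationary. If the losses are $C^1$, then $\delta$ is continuous.*

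**Algorithm 1: One iteration of safeguarded EPO Search**

*Input:* $\theta=\theta^t$, preference $r$, and a fixed $\sigma\in(0,1)$.

1. Compute $\delta=\delta(\theta)$ and a maximizer $\hat d$ in (4). If $\delta=0$, output $\theta^{t+1}=\theta$.
2. Take $d=(1-s)d_{nd}+s\hat d$, with the least $s\in[0,1]$ such that $h(d)\ge\sigma\delta$. If a zero loss leaves $d_{nd}$ undefined, take $d=\hat d$.
3. Take the largest $\eta\in\{1,\frac12,\frac14,\dots\}$ such that
$$\lambda(\theta-\eta d)\le\lambda(\theta)-\tfrac12\eta\sigma\delta.\tag{5}$$

*Output:* $\theta^{t+1}=\theta-\eta d$.

A differentiable function $f$ is **pseudoconvex** if $f(y)<f(x)$ implies $\nabla f(x)^T(y-x)<0$. Examples are $f=\phi\circ u$, with $u$ convex and differentiable and $\phi'>0$.

**Theorem 3.** *Run Algorithm 1 from any $\theta^0$.*

1. *If the losses are differentiable, every iteration is well defined and $\lambda(\theta^t)$ is non-increasing.*
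2. *If the losses are $C^1$, every cluster point of $\{\theta^t\}$ is stationary.*
3. *If the losses are $C^1$ and pseudoconvex, and $\mathcal P_r\ne\emptyset$, every cluster point lies in $\mathcal P_r$. If $\{\theta\mid\lambda(\theta)\le\lambda(\theta^0)\}$ is also bounded, then $\operatorname{dist}(\theta^t,\mathcal P_r)\to0$.*

The proof uses only $d\in\mathcal D$ and $h(d)\ge\sigma\delta$. The guarantee therefore comes from the safeguard, and does not transfer to the unmodified algorithm.

### 4.4. Time Complexity

Given the Gram matrix of the gradients, which EPO Search already forms, (4) is one more LP with $m+1$ variables and $O(m)$ constraints. Step 2 intersects $m$ intervals in $s$. The line search costs additional loss evaluations.

## 5. Synthetic Examples

Both counterexamples use $r=(1,\dots,1)$ and

$$l_j(\theta)=c_j+v_j^T\theta+\tfrac12\|\theta\|^2,\qquad c_j>\tfrac12\|v_j\|^2.$$

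These losses are positive and strongly convex. For positive weights $\beta$ summing to one, the point $-\sum_j\beta_jv_j$ minimizes $\sum_j\beta_jl_j$, and so is Pareto optimal.

### 5.1. Failure in Descent Mode

Take $c=(3,3)$, $v_1=(2,0)$, $v_2=(0,1)$ and $\theta=0$. Then $\mu_r=0$ and $J^*=\{1,2\}$. Every $d=\beta_1v_1+\beta_2v_2\in\mathcal{CH}$ is feasible, and the objective is $4\beta_1+\beta_2$. The unique solution is $d_{nd}=(2,0)$, and

$$l_2(-\eta d_{nd})=3+2\eta^2>\lambda(0)\qquad\forall\eta>0.$$

This contradicts MR's Theorem 2. An EPO solution exists at $-(2,4)/5$, with $\beta=(1,4)/5$.

### 5.2. Failure in Balance Mode on an Open Set

Take

$$c=(14,14,7),\qquad v_1=(4,0,0),\quad v_2=(-1,5,0),\quad v_3=(0,0,1).$$

An EPO solution exists at $-(16,16,1)/9$, with $\beta=(24,16,5)/45$.

At $\theta=0$ we have $a=\kappa(1,1,-4)$, where $\kappa=\frac15\log2$. Thus $d_{bal}=\kappa(3,5,-4)$ and $(g_j^Td_{bal})_j=\kappa(12,22,-4)$. By continuity, on some open ball about $0$ the gradients are linearly independent, $l_3<\min(l_1,l_2)$, and

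$$g_3^Td_{bal}<0<g_1^Td_{bal}<g_2^Td_{bal},\qquad g_1^Tg_2<0,\qquad g_3^Tg_2>g_3^Td_{bal}.$$

Let $U$ be the part of this ball where $l_1>l_2$. It is open and nonempty, since $l_1-l_2=5(\theta_1-\theta_2)$. On $U$ we have $\mu_r>0$, $J^*=\{1\}$ and $J=\{1,2\}$. The constraints are therefore $g_1^Td\ge0$ and $g_3^Td\ge g_3^Td_{bal}$.

The vertex $g_2$ uniquely maximizes the objective over $\mathcal{CH}$. It satisfies the second constraint and violates the first. If a solution had $g_1^Td_{nd}>0$, moving it slightly toward $g_2$ would keep it feasible and improve it. Hence $g_1^Td_{nd}=0$. Linear independence gives $d_{nd}\neq0$, so

$$l_1(\theta-\eta d_{nd})=\lambda(\theta)+\tfrac12\eta^2\|d_{nd}\|^2>\lambda(\theta)\qquad\forall\theta\in U,\ \forall\eta>0.$$

### 5.3. The Non-Convex Benchmark

MR's synthetic losses are $1-e^{-\|\theta\mp w\|^2}$, with $w=\mathbf 1/\sqrt n$. They are smooth and pseudoconvex. The segment $[-w,w]$ is Pareto optimal and $r_1l_1-r_2l_2$ changes sign along it, so $\mathcal P_r\neq\emptyset$. Also $\lambda(\theta^0)<\max_jr_j$, which makes the sublevel set of $\lambda$ bounded. By Theorem 3, Algorithm 1 approaches $\mathcal P_r$ from every start, for every positive preference vector.

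## 6. Conclusion

The LP of EPO Search controls the largest weighted loss to first order, but not always for a step of positive length. A strict inequality supplies the missing control, and with it admissibility follows from the definition of the derivative. A quantitative form of the inequality gives stationary cluster points for $C^1$ losses. These are EPO solutions when the losses are also pseudoconvex and such a solution exists.

## References

Armijo, L. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.*, 16, 1966.

Chen, L., Saif, A., Shen, Y., and Chen, T. FERERO: A flexible framework for preference-guided multi-objective learning. *NeurIPS*, 2024.

Danskin, J. M. The theory of max-min, with applications. *SIAM J. Appl. Math.*, 14, 1966.

Désidéri, J.-A. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 350, 2012.

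Fliege, J. and Svaiter, B. F. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 51, 2000.

Gwardys, G., Wojciechowski, K., Gwardys, M., and Świderski, B. Conflict, feasibility, faithfulness, displacement: Four quantities that come apart in federated dual-cone aggregation. arXiv:2611.18014, 2026.

Hu, Z., Ho, K., and Yu, Y. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

Mahapatra, D. and Rajan, V. Multi-task learning with user preferences: Gradient descent with controlled ascent in Pareto optimization. *ICML*, PMLR 119:6597–6607, 2020.

Mahapatra, D. and Rajan, V. Exact Pareto optimal search for multi-task learning and multi-criteria decision-making. arXiv:2108.00597, 2021.

Mangasarian, O. L. Pseudo-convex functions. *SIAM J. Control*, 3, 1965.

Park, S., Vlaski, S., and Hanzo, L. Scalable min-max optimization via primal-dual exact Pareto optimization. arXiv:2504.02833, 2025.

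Pshenichnyi, B. N. Algorithms for the general problem of mathematical programming. *Kibernetika*, 1970.

Topkis, D. M. and Veinott, A. F. On the convergence of some feasible direction algorithms for nonlinear programming. *SIAM J. Control*, 5, 1967.

## Appendix A. Proofs

### A.1. Uniformity

**Proof of Theorem 1.** Differentiating $S\mu_r=\sum_k r_kl_k\log(mr_kl_k/S)$ with respect to $l_j$ gives

$$r_j\mu_r+S\,\frac{\partial\mu_r}{\partial l_j}=r_j\log(m\hat l_j)+r_j-r_j\sum_k\hat l_k=r_j\log(m\hat l_j).$$

So $\partial\mu_r/\partial l_j=a_j/S$, and the chain rule gives $\nabla_\theta\mu_r=d_{bal}/S$. If $d^Td_{bal}>0$, the derivative of $\mu_r$ along $-d$ is negative. ∎

### A.2. Admissibility

**Proof of Lemma 1.** On $[0,1]$, the function $s\mapsto\|q+s(v-q)\|^2$ is least at $0$. Its derivative there, $2(v^Tq-\|q\|^2)$, is therefore non-negative. ∎

**Proof of Theorem 2.** *Parts 1 and 2.* For $j\notin J^*$, continuity gives $r_jl_j(\theta-\eta d)<\lambda(\theta)$ for small $\eta$. For $j\in J^*$, differentiability gives

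$$r_jl_j(\theta-\eta d)=\lambda(\theta)-\eta\,r_jg_j^Td+o(\eta).$$

With (1c), this proves part 2. If every such $g_j^Td$ is positive, each right side is below $\lambda(\theta)$ for small $\eta>0$. The case $d=0$ is trivial, so part 1 follows.

*Part 3.* Here $d\neq0$, and $g_k^Td=0$ for some $k\in J^*$. Put

$$\tilde l_j(x)=l_j(\theta)+g_j^T(x-\theta)+K\|x-\theta\|^2.$$

Since $l_j(\theta)>0$, these losses are non-negative for large $K>0$. They satisfy $r_k\tilde l_k(\theta-\eta d)=\lambda(\theta)+r_kK\eta^2\|d\|^2$.

*Part 4.* Say $J^*=\{1\}$. Since $\mu_r$ lies strictly between $\log(2\hat l_2)$ and $\log(2\hat l_1)$, we have $a_1>0>a_2$. Suppose that a solution $d=\beta_1g_1+\beta_2g_2\ne0$ has $g_1^Td=0$.

Then $\|d\|^2=\beta_2\,g_2^Td$, so $\beta_2>0$ and $g_2^Td>0$. Also $0=g_1^Td=\beta_1\|g_1\|^2+\beta_2g_1^Tg_2$, so $g_1^Tg_2\le0$. The vector $e=g_1-d$ therefore has $g_1^Te\ge0$ and $g_2^Te<0$, whence $d_{bal}^Te>0$.

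For small $s>0$, the point $d+se\in\mathcal{CH}$ has non-negative inner product with both gradients, so it is feasible. Its objective value exceeds that of $d$, a contradiction. ∎

**Proof of Corollary 1.** In both cases $d_s\in\mathcal{CH}$, since $q\in\mathcal{CH}$. If $q\ne0$, then (1c) and Lemma 1 give $g_j^Td_s\ge s\|q\|^2>0$ for all $j\in J^*$. So $d_s$ always satisfies (3), and Theorem 2(1) applies. ∎

### A.3. Convergence

**Proof of Lemma 2.** First, $\delta\ge h(0)=0$. If $\theta$ is stationary, every $d$ has $g_j^Td\le0$ for some $j\in J^*$, so $\delta=0$.

Otherwise the point $q$ of least norm in $\operatorname{conv}\{g_j\mid j\in J^*\}$ is nonzero. For small $\varepsilon>0$, every term in $h(\varepsilon q)$ is positive: by Lemma 1 for $j\in J^*$, and because $r_jl_j<\lambda$ for the other $j$. So $\delta>0$.

Finally, $\delta$ is the maximum of $h(\sum_j\beta_jg_j)$ over the fixed compact set $\{\beta\ge0,\ \sum_j\beta_j\le1\}$. For $C^1$ losses this function is jointly continuous in $(\theta,\beta)$, so $\delta$ is continuous. ∎

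**Proof of Theorem 3.** *Part 1.* Assume $\delta>0$. The least $s$ in step 2 exists because $h$ is continuous and $s=1$ qualifies. Let

$$R(\eta)=\max_j\, r_j\big|l_j(\theta-\eta d)-l_j(\theta)+\eta g_j^Td\big|.$$

For $\eta\in[0,1]$ and every $j$,

$$r_jl_j(\theta-\eta d)\le(1-\eta)\,r_jl_j(\theta)+\eta\big(r_jl_j(\theta)-r_jg_j^Td\big)+R(\eta)\le\lambda(\theta)-\eta\sigma\delta+R(\eta).$$

So (5) holds whenever $R(\eta)\le\frac12\eta\sigma\delta$. This is true for all small $\eta$, since $R(\eta)=o(\eta)$.

*Part 2.* Suppose that a subsequence converges to a point with $\delta>0$. By Lemma 2, along a tail of this subsequence $\delta\ge c$ for some $c>0$. The directions along it are bounded, because they lie in $\mathcal D$.

The gradients are uniformly continuous on compact sets, so the mean value theorem gives $R(\eta)=o(\eta)$ uniformly along the tail. Hence there is a single $\bar\eta\in(0,1]$ such that every $\eta\le\bar\eta$ passes (5) there, and the chosen steps are at least $\bar\eta/2$.

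The non-increasing sequence $\lambda(\theta^t)\ge0$ then drops by at least $\bar\eta\sigma c/4$ infinitely often, which is impossible. So $\delta=0$ at every cluster point, and Lemma 2 shows that it is stationary.

*Part 3.* On a segment, a pseudoconvex function never exceeds the larger of its endpoint values. Indeed, at an interior maximizer the derivative along the segment vanishes, so by pseudoconvexity neither endpoint has a smaller value.

Fix $\theta^e\in\mathcal P_r$. We claim that

$$l(y)\le l(\theta^e)\ \text{ coordinatewise}\quad\Longrightarrow\quad l(y)=l(\theta^e).\tag{6}$$

Otherwise $l_k(y)<l_k(\theta^e)$ for some $k$. Moving from $\theta^e$ toward $y$ would then strictly decrease $l_k$ at once, while no loss rises above its value at $\theta^e$. This contradicts local Pareto optimality.

Now let $\bar\theta$ be a cluster point. By stationarity, some $j\in J^*(\bar\theta)$ has $\nabla l_j(\bar\theta)^T(\theta^e-\bar\theta)\ge0$. Pseudoconvexity gives $l_j(\bar\theta)\le l_j(\theta^e)$. So for every $i$,

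$$r_il_i(\bar\theta)\le r_jl_j(\bar\theta)\le r_jl_j(\theta^e)=r_il_i(\theta^e).$$

By (6), $l(\bar\theta)=l(\theta^e)$, and no point dominates this loss vector. Thus $\bar\theta\in\mathcal P_r$.

If the sublevel set is bounded, the iterates are bounded and all their cluster points lie in $\mathcal P_r$. Hence $\operatorname{dist}(\theta^t,\mathcal P_r)\to0$. ∎
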